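# The Price of a Missing Clock: Golden-Ratio Regret in Dynamic Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decentralized dynamic matching market, players arrive and leave silently and share no clock. A player who has never been rejected cannot tell the market from an ordinary bandit problem. We ask what the market loses if she plays it as one. Suppose that arms know their preferences and that a player who is alone must have regret $\tilde O(T^\gamma)$, where $0\le\gamma<1/2$. We prove that, for any fixed number of arms and players (at least two and three, respectively), the optimal worst-case regret exponent is the positive root of
$$\beta^2=(1-\beta)(1-\gamma).$$
In particular, logarithmic regret for a lone player leads to the exponent $1/\varphi=0.618\ldots$, where $\varphi$ is the golden ratio. With a global clock, the exponent $1/2$ is attainable under the same requirement. Our upper bound counts every round that differs from the player-optimal stable matching, and it holds however late the arrivals and departures occur.

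## 1. Introduction

In the matching bandit problem, players learn their preferences over arms by proposing to them, and aim to reach the player-optimal stable matching (POSM) (Gale & Shapley, 1962; Liu et al., 2020). Gao et al. (2026) introduced a dynamic version with unannounced arrivals and departures and only local clocks. They obtained regret $\tilde O(T^{1-1/K})$ with $K$ arms, and Chen et al. (2026) improved the dependence on $T$ to logarithmic. Both analyses charge every round before the last population change, so they give no sublinear bound when a player is replaced at time $T/2$.

Late changes create a conflict of interest. A newcomer who is rejected by her favourite arm may face a satisfied incumbent, and then she should give up. She may instead be in a *deadlock*, where each of two players holds the arm that the other wants, and then she should persist. Satisfied incumbents can help her tell these cases apart by occasionally leaving their arms. But an incumbent who has never been rejected may be alone, and then this help is pure regret. How much must she pay for the market to work well?

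We first show that regret $O(T^\gamma)$ for a lone player forces a worst-case exponent of at least
$$\beta(\gamma)=\frac{\sqrt{(1-\gamma)(5-\gamma)}-(1-\gamma)}{2}.$$
This function decreases from $1/\varphi$ at $\gamma=0$ to $1/2$ at $\gamma=1/2$. Thus square-root regret in the market requires essentially square-root regret from a player who never meets anyone.

We then give an algorithm, Wake-and-Meet, that attains this curve up to logarithmic factors for all $\gamma<1/2$, all $K$ and all strict preferences. The trade-off disappears with a global clock, so the missing clock has a polynomial price.

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 present the lower bound and the algorithm. All proofs are in the appendices.

## 2. Related Work

**Dynamic Matching Markets.** We take the model and the notion of deadlock from Gao et al. (2026). Chen et al. (2026) alternate deferred acceptance with replay of its outcome. Their mismatch cost is $O(t_*+K^2\log T)$ for known preferences and $O(t_*+K^4\Delta^{-2}\log T)$ for two-sided learning, where $t_*$ is the time of the last change. They also prove a trade-off between recovery speed and maintenance cost, for which their protocols allow recovery time at least linear in $t_*$. Our bounds depend on the number of players instead of on $t_*$.

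**Multi-player Bandits.** Rosenski et al. (2016) handle changing populations by restarting on a shared clock. Fan et al. (2025) obtain $\tilde O(\sqrt T)$ regret without one, for common rewards and a known horizon. Signalling through collisions appears in Boursier & Perchet (2019) and, for matching, in Zhang et al. (2022). We use both restarts and signalling.

**Energy and Rendezvous.** Two unsynchronized radios meet only if the product of their active times is large (Bradonjić et al., 2012). This count is an ingredient of our lower bound. The exponent $1/\varphi$ also arises from a product constraint in communication against a jammer (King et al., 2011; Gilbert et al., 2014). There the budgets are set by the jammer's spending, whereas here they are set by what silence reveals about the age of the market.

## 3. The Model

There are $K\ge2$ arms and $N$ players in total. Each player is active during an interval of rounds fixed in advance, and between $1$ and $K$ players are active at a time. Players use private randomness. Each knows $K$ and her local round number $s=1,2,\dots$, but not $N$, the horizon $T$, or the global time.

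**Preferences and Utilities.** In each round, every active player proposes to one arm. Arm $a$ has a strict ranking $\succ_a$ and accepts its best proposer. This is the one-sided learning setting of Gao et al., with departures allowed. Player $i$ sees whether she is accepted. If so, she receives an independent reward in $[0,1]$ from a fixed distribution with mean $\mu_{i,a}$. Otherwise she receives $0$. Her means differ pairwise by at least an unknown $\Delta>0$.

**Stability and Regrets.** A matching of all active players is stable if no player and arm prefer each other to their assignments. The POSM $m_t^*$ is the stable matching that is best for every player active at time $t$. The regret $R_i(T)$ is the expected sum of $\mu_{i,m_t^*(i)}$ minus her reward, over her active rounds up to $T$. Following Chen et al., the *mismatch cost* $\mathrm{Mis}(T)$ counts the rounds whose outcome is not $m_t^*$. Clearly $R_i(T)\le\mathbb E\,\mathrm{Mis}(T)$.

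The *solo regret* of an algorithm is the regret of a player who is alone for $T$ rounds.

## 4. Lower Bound without a Global Clock

**Theorem 4.1.** *For every $K\ge2$ there are four fixed players with the following property. Suppose that an algorithm has solo regret $O(T^\gamma)$ for them, where $0\le\gamma\le1/2$. If $\max_iR_i(T)=O(T^\alpha)$ uniformly over all schedules involving at most three of them, then $\alpha\ge\beta(\gamma)$.*

*If the solo regret is $O(\log T)$, this worst-case regret is not $O(T^{1/\varphi}/\log^{1/4}T)$. Both statements hold even if players know their own means.*

The proof is in Appendix A. Intuitively, an incumbent of age $n$ typically stays on her arm for $n^{1-\gamma}$ rounds at a time. A newcomer who has been blocked for $u$ rounds may therefore be in a market of age only $u^{1/(1-\gamma)}$, and can afford only $u^{\alpha/(1-\gamma)}$ probes. An old player probes at rate at most $T^{\alpha-1}$. If these two are in a deadlock, they must probe simultaneously within $u\approx T^\alpha$ rounds. This requires $\alpha^2/(1-\gamma)\ge1-\alpha$.

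## 5. Algorithm for the Optimal Trade-off

Fix $\gamma\in[0,1/2)$ and put
$$\beta=\beta(\gamma),\qquad \theta=\frac{1-\beta}{\beta}=\frac{\beta}{1-\gamma}\in[1/\varphi,1).$$
Let $\lambda(v)$ denote the number of binary digits of $v$.

### 5.1. Algorithm Overview

A player is *dormant* up to her first rejection and *awake* afterwards. Each of her rounds is *busy* or *free*. In busy rounds she exchanges clocks with other players, and in free rounds she collects rewards. A *spell* is a maximal run of rounds of one kind.

**Meetings.** A clock is a counter that increases by one per round. A player holds her own clock, which reads $s$, and may store others. Meeting $n$ of a clock starts at reading $v_n=\lceil n^{1/\beta}\rceil$ and lasts $(K\lambda(v_n))^5$ rounds.

An awake player is busy during all meetings of all clocks that she holds. A dormant player is busy only during the meetings of her own clock numbered $\lceil m^{\beta/\gamma}\rceil$, $m\ge1$. If $\gamma=0$, she is never busy.

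**Vigils.** Let $u$ count a player's awake rounds. Her *vigil* $k\ge0$ consists of the rounds with $2^k\le u<2^k+2^{\theta k}$. She is busy during every confirmed vigil. If $\gamma=0$ or $k\le1$, the vigil is confirmed when she wakes.

Otherwise she decides at $u=2^{k-1}$. Call a round *clear* for her if she was busy in the last $\lambda(s)^4$ rounds and, in every $\lambda(s)^3$ consecutive rounds among them, was accepted by every arm. She inspects $k^2$ consecutive *parts* of length $\lfloor2^{k-2}/k^2\rfloor$, starting at $u=2^{k-2}$. She confirms vigil $k$ unless every part contains a clear round.

**Sessions.** Busy time is spent in sessions. Write $\mathsf A$ for acceptance and $\mathsf R$ for rejection. An integer $v\ge1$ with digits $b_1,\dots,b_r$ has the word
$$w(v)=\mathsf A^4\mathsf R\;\mathsf A^6\mathsf R\;\mathsf A^{4+b_1}\mathsf R\cdots\mathsf A^{4+b_r}\mathsf R\;\mathsf A^7\mathsf R\;\mathsf A^4 .$$
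A session is one of the following, each with probability $1/2$.

- *Listen.* Propose to one uniformly random arm throughout.
- *Send.* Choose uniformly a held clock and an ordered pair $(a,a')$ of distinct arms. Let $v$ be the clock's reading in the first round of the session. Propose to $a$ at the $\mathsf R$ positions of $w(v)$, called *marks*, and to $a'$ in all other rounds.

**Learning.** The index of arm $a$ is $\hat\mu_a+\sqrt{2\ln s/n_a}$, where $n_a$ counts her samples from it (Auer et al., 2002). It is infinite if $n_a=0$.

---

**Algorithm 1** Wake-and-Meet (from the view of one player)

Start dormant, with an arbitrary *current arm*. In local round $s$, apply the first rule that fits.

1. If a session is in progress, continue it.
2. If busy, start a session of $1000\lambda(s)$ rounds, provided that the last two proposals were equal and all these rounds are already scheduled as busy. Otherwise repeat the last proposal (use the current arm if $s=1$).
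3. If free and dormant, propose to the current arm.
4. If free and awake, propose to the arm under the *pointer*. At the start of each free spell, first list the arms by decreasing index and put the pointer at the top.

After the feedback, make these updates.

5. A dormant player who was rejected wakes, with effect from the next round. Otherwise, if her last two proposals were to the current arm and its count has at least doubled since she chose it, she chooses an arm of highest index.
6. In the first $2K^2$ rounds of a free spell, an awake player moves the pointer down after two consecutive rejections by its arm within the spell, unless it is at the bottom.
7. If an awake player's latest feedback, all from one arm, spells $w(v)$, she stores the clock that read $v$ in the word's first round. She does so only if it now reads at most $s^{10}$.

---

Every held clock reads at most $s^{10}$, so a word has at most $24+60\lambda(s)\le84\lambda(s)$ letters and fits in its session. Scheduled busy time only grows, so only a departure can interrupt a session.

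### 5.2. Regret Analysis

**Theorem 5.1.** *Algorithm 1 has solo regret $O(K\log T/\Delta)$, plus $O(T^\gamma(K\log T)^5)$ if $\gamma>0$. For every schedule of arrivals and departures,*
$$\mathbb E\,\mathrm{Mis}(T)=O\!\left((NK\log T)^9\,T^{\beta}+\frac{NK\,T^{1-\beta}\log T}{\Delta^2}\right).$$
*This holds for all $T\ge2$ if $\gamma=0$, and for all $T\ge T_0(N,K,\gamma)$ otherwise.*

Since $\beta(\gamma)$ is continuous, Theorem 4.1 shows that this exponent is optimal for solo regret $\tilde O(T^\gamma)$.

The proof is in Appendix B. Within $\tilde O(T^\beta)$ rounds of waking, a player has a vigil long enough to overlap many meetings of every other awake player. Of two busy players, at least one can hear the other, so their sets of clocks become nested. Nested sets have a common element, and at its meetings everyone learns the clocks of those who can displace her. From then on, the restarts of deferred acceptance produce the POSM, although players may never hold identical sets of clocks. When $\gamma>0$, the meetings of a dormant player let the others stop their vigils after about $T^{1-\gamma}$ rounds.

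**Proposition 5.2.** *With a global clock, solo regret $O(K\log T/\Delta)$ and expected mismatch cost $O\big((K^2+NK\log T/\Delta^2)\sqrt T\big)$ are simultaneously attainable.*

This follows from periodic restarts, as shown in Appendix C.

## 6. Conclusion and Future Directions

Without a global clock, the best regret exponent of a dynamic matching market is determined by how much regret a lone player accepts. We have found this relation exactly, and its logarithmic endpoint is $1/\varphi$.

**Future Directions.** We have not optimized the dependence on $N$ and $K$, which decides how much turnover can be tolerated. The lower bound uses both the unknown horizon and the fact that arms know their preferences. Learning arms reveal arrivals by sampling newcomers, so their trade-off may be different.

## References

- Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
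- Boursier, E. and Perchet, V. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- Bradonjić, M., Kohler, E., and Ostrovsky, R. Near-optimal radio use for wireless network synchronization. *Theoretical Computer Science*, 2012.
- Chen, J., Gao, M., and Zhang, Z. Decentralized dynamic stable matching. arXiv:2610.41912, 2026.
- Fan, J., Zhao, C., Li, S., and Wang, S. Decentralized asynchronous multi-player bandits. arXiv:2509.25824, 2025.
- Gale, D. and Shapley, L. S. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.
- Gao, M., Zhang, Z., Li, J., Zhou, W., Xia, X., and Chen, J. Decentralized bandits without global clock for dynamic matching market. *ICML*, 2026.
- Gilbert, S., King, V., Pettie, S., Porat, E., Saia, J., and Young, M. (Near) optimal resource-competitive broadcast with jamming. *SPAA*, 2014.
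- King, V., Saia, J., and Young, M. Conflict on a communication channel. *PODC*, 2011.
- Liu, L. T., Mania, H., and Jordan, M. I. Competing bandits in matching markets. *AISTATS*, 2020.
- Rosenski, J., Shamir, O., and Szlak, L. Multi-player bandits – a musical chairs approach. *ICML*, 2016.
- Zhang, Y., Wang, S., and Fang, Z. Matching in multi-arm bandit with collision. *NeurIPS*, 2022.

## A. Proof of Theorem 4.1

Fix two arms $a,b$ and four players $z_a,z_b,x,y$ with
$$\mu_{z_a,a}=\mu_{z_b,b}=1,\qquad \mu_{x,b}=\mu_{y,a}=0.6,\qquad \mu_{x,a}=\mu_{y,b}=0.4 .$$
All other means are distinct numbers in $(0,0.2]$. Every arm ranks $z_a,z_b$ above $x,y$. Also $x\succ_a y$ and $y\succ_b x$.

We use the populations $\{z_a\}$, $\{z_a,y\}$, $\{z_b,x\}$ and $\{x,y\}$. In each, the POSM maximizes the sum of the means, and every other outcome loses at least $0.2$. Hence
$$\sum_iR_i(T)\ge0.2\,\mathbb E\,\mathrm{Mis}(T).\tag{1}$$

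Let $g(T)$ bound the solo regret and let $f(T)$ bound every $R_i(T)$ in these markets. Players $z_a$ and $z_b$ are always accepted, so they behave as if alone. Each therefore *strays* from her best arm in at most $2g(T)$ of her first $T$ rounds, in expectation.

Run $y$ for $u$ rounds against feedback in which $a$ always rejects her and every other arm accepts her. Let $Y$ be the set of local rounds in which she does not propose to $b$.

**Lemma A.1.** *If $n\ge\max\{u,4u\,g(2n)\}$, then $\mathbb E|Y|\le20f(2n)$.*

*Proof.* Let $z_a$ be present from round $1$, and let $y$ enter at round $\tau+1$, with $\tau$ uniform in $\{1,\dots,n\}$. The probability that $z_a$ strays during $(\tau,\tau+u]$ is at most $2u\,g(2n)/n\le1/2$. This event is independent of $Y$. Outside it, $y$ receives the feedback above and causes $|Y|$ mismatches. By (1), $0.1\,\mathbb E|Y|\le2f(2n)$. ∎

**Lemma A.2.** *If $30f(2T)<u\le T$ and $n$ is as in Lemma A.1, then*
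$$2u\,g(2T)+200f(2T)f(2n)\ge T/2.\tag{2}$$

*Proof.* In a reference run, $z_b$ and $x$ are present for $2T$ rounds. Let $X$ be the set of rounds in which $x$ does not propose to $a$. By (1), $\mathbb E|X|\le10f(2T)$.

Using the same private randomness, now replace $z_b$ by $y$ at round $\tau+1$, with $\tau$ uniform in $\{1,\dots,T\}$. Let $F$ be the event that $z_b$ strays during $(\tau,\tau+u]$ in the reference run, or that $X\cap(\tau+Y)\ne\emptyset$. Since $X$, $Y$ and $\tau$ are independent, $T\,\mathbb P(F)$ is at most the left side of (2).

Outside $F$, we claim that for $u$ rounds $x$ receives her reference feedback and $y$ receives the feedback defining $Y$. By induction, in each of these rounds $x$ proposes to $a$ or $y$ proposes to $b$. A player who does so is accepted. If the other player is elsewhere, she is rejected exactly when she proposes to the first player's arm. This proves the claim.

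All $u$ rounds are then mismatches, because the POSM assigns $x$ to $b$ and $y$ to $a$. If (2) failed, (1) would give $0.1u\le3f(2T)$, a contradiction. ∎

**Combining the auxiliary results.** Take $u=\lceil31f(2T)\rceil$.

Suppose that $g(T)=CT^\gamma$ and $f(T)=CT^\alpha$, with $0<\alpha<\beta(\gamma)\le1-\gamma$. We may take $n=O(u^{1/(1-\gamma)})$. The left side of (2) is then $O(T^{\alpha+\gamma}+T^{\alpha+\alpha^2/(1-\gamma)})=o(T)$, a contradiction.

Suppose instead that $g(T)=C\log T$ and $f(T)=CT^{1/\varphi}\log^{-1/4}T$. Take $n=\Theta(u\log u)$. Since $1/\varphi+1/\varphi^2=1$, the left side of (2) is $O\big(T(\log T)^{3/(4\varphi)-1/2}\big)=o(T)$, again a contradiction. ∎

## B. Proof of Theorem 5.1

Put
$$\Lambda=\lambda(T),\qquad G=\lceil5T^{1-\beta}\rceil,\qquad W=\lfloor(K\Lambda/3)^5\rfloor,\qquad L=4000\Lambda .$$
For the mismatch bound, we may assume that $T$ exceeds an absolute constant and that $(K\Lambda)^5\le G^\theta$. Otherwise $T=O((K\Lambda)^9T^\beta)$ and the bound is trivial. If $\gamma>0$, we also take $T$ large in terms of $N,K,\gamma$.

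We have $\lambda(G)\ge\Lambda/3$ and $v_{n+1}-v_n\le5v_n^{1-\beta}$. Thus a player's own clock starts a meeting in every $G$ consecutive rounds, and an awake player's free spells are shorter than $G$.

### B.1. Learning Analysis

A free spell of an awake player is *misled* if, during it, she is accepted by an arm that precedes an arm of larger mean in her list. A round is *misled* if it lies in such a spell, or if a free dormant player proposes to an arm other than her best.

**Lemma B.1.** *The solo regret is as stated in Theorem 5.1. The expected number of misled rounds is $O(NKG\log T/\Delta^2+NT^\gamma)$.*

*Proof.* By Hoeffding's inequality, in local round $s$ all of a player's estimates are within $\sqrt{2\ln s/n_a}$ of their means, except with probability $2Ks^{-3}$. When they are, an arm can have index at least that of an arm better by $d$ only if its count is at most $8\ln T/d^2$.

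A misled spell that starts with accurate estimates therefore increases a count that is at most $8\ln T/\Delta^2$. So each player has $O(K\log T/\Delta^2)$ misled spells in expectation.

A dormant player chooses anew at most $K\Lambda$ times, because counts double. An arm chosen at count $n$ is played for at most $n$ free rounds before its count doubles, and then for at most two rounds per free spell. For an arm of gap $d$, the values of $n$ at choices made with accurate estimates sum to at most $16\ln T/d^2$. The other choices contribute $\sum_s s\cdot2Ks^{-3}=O(K)$ in expectation. Finally, she attends at most $T^\gamma$ meetings, each of length at most $(K\Lambda)^5$, and none if $\gamma=0$. Both claims follow. ∎

### B.2. Clock Convergence Analysis

We identify clocks with equal readings. Players who stay only briefly can produce a false word, so we first bound the number of clocks.

**Lemma B.2.** *At most $M=3NK$ distinct clocks are ever held.*

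*Proof.* By inspection of Algorithm 1, each proposal equals the same player's previous or next proposal, unless it is a mark or her final proposal. Rule 2 ensures this when a free spell ends or the player wakes.

Suppose that $i$ reads a word on arm $a$, during which no player has her final round. At its second $\mathsf R$, the arm accepts some $j\succ_a i$. Player $j$ is not at $a$ in either adjacent round, so this proposal is a mark. Every mark of $j$'s session that falls inside $i$'s word is a rejection for $i$.

Consecutive marks are at most $8$ rounds apart, and every $\mathsf R$ has four $\mathsf A$'s on each side. So if a mark coincides with an $\mathsf R$, their successors coincide whenever both exist, and so do their predecessors. In every word, the first distance between $\mathsf R$'s is $7$, the last is $8$, and the others are $5$ or $6$. Hence the second $\mathsf R$ is $j$'s second mark, and the two words coincide. Thus $i$ reads a clock that $j$ holds.

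A new clock therefore comes from an arrival or from a word containing someone's final round. Each round lies in at most two words per active player. The total is at most $N+2KN$. ∎

Call a clock *ancient* if its reading exceeds the global time by more than $T^3$. No player's own clock is ancient. Each clock has $O(T^\beta)$ meetings within the horizon, each of length $O((K\Lambda)^5)$. An ancient clock has only $O(1)$, since $3(1-\beta)>1$.

A *shock* is an arrival, a departure, a waking, a dormant player's choice of arm, a decision about a vigil, or the storing of a clock not already held. We date it to the last round before it takes effect. The number of shocks is at most a deterministic $S=O(N^2K\Lambda)$.

A free player is *still* if she is dormant or past the first $2K^2$ rounds of her spell. Without shocks, a still player keeps her arm. An interval is *steady* if each player is busy throughout or still throughout.

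**Lemma B.3.** *Suppose that $|I|\le W$ and that no shock occurs in the interval $I$ or in the preceding $G$ rounds. Then $I$ contains a steady interval of length at least $(|I|-2K^3)/(2K+1)$. This is at least $L$ when $|I|=W$.*

*Proof.* All held clocks and all counts of awake rounds are at least $G$. So every meeting or vigil starting in $I$ lasts at least $W$ rounds, and at most one free spell of each player meets $I$. Remove the first $2K^2$ rounds of each such spell, and cut $I$ where the spell ends. This removes at most $2K^3$ rounds and leaves at most $2K+1$ steady pieces. ∎

In a steady interval, a busy player $j$ *reaches* $i$ if there is an arm $a$ such that

- $j\succ_a i$,
- $i$ is busy or is still on $a$, and
- no still player on $a$ outranks $i$.

A round $t\le T-L+1$ is *promising* if the preceding $G$ rounds contain no shock, the window $[t,t+L)$ would be steady in the absence of shocks, and one of the following holds there.

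- **(P1)** Some $j$ reaches some $i$ who is dormant or lacks a non-ancient clock of $j$.
- **(P2)** A still player outranks a busy dormant player on the still player's arm.

Whether $t$ is promising is determined before round $t$.

**Lemma B.4.** *If $t$ is promising, a shock occurs in $[t,t+L)$ with conditional probability at least $p=1/(200K^3M)$.*

*Proof.* Draw in advance the random choices of the sessions that would take place without shocks. Sessions last between $333\Lambda$ and $1000\Lambda$ rounds. Every busy player runs them back to back from round $t+1$ to round $t+3000\Lambda$.

In case (P2), the dormant player's next session listens on the relevant arm with probability $1/(2K)$, and she wakes.

In case (P1), $j$ starts a session in $[t+1000\Lambda,t+2000\Lambda)$. Its first $84\Lambda$ rounds meet at most two sessions of each other busy player, all starting after $t$. The following events are independent.

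- Player $j$ sends the missing clock (any clock, if $i$ is dormant) with marks on $a$. This has probability at least $1/(2KM)$.
- Player $i$, if busy, listens on $a$ in those sessions. This has probability at least $1/(2K)^2$.
- The remaining busy players avoid $a$ in those sessions. This has probability at least $(1-\frac3{2K})^{2(K-2)}\ge e^{-3}$.

If all three occur and no other shock intervenes, $i$'s feedback follows the word. She then wakes or stores the clock, whose reading is at most $T^3+T\le G^{10}$. ∎

Let $H=\lceil8(S+\Lambda)/p\rceil=O(N^3K^5\Lambda)$. Select promising rounds greedily, at least $L$ apart. Their windows are disjoint and there are at most $S$ shocks. By Lemma B.4 and the Chernoff bound, more than $H$ are selected with probability at most $e^{-Hp/8}\le1/T$.

If $\gamma>0$, we need a second estimate. Consider an interval of $\lfloor(\Lambda/3)^3\rfloor$ rounds in which everyone is scheduled to be busy, with no shock in the preceding $G$ rounds. As in Lemma B.4, each window of length $L$ yields a shock, or an acceptance of a given player by a given arm, with conditional probability at least $e^{-3}/(2K)$. So the probability that the interval has no shock and this acceptance never occurs is $e^{-\Omega(\Lambda^2/K)}$.

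**Definition B.5** (Good Event). The event $\mathcal G$ is that at most $H$ rounds are selected and, if $\gamma>0$, every arm accepts every player in each such interval without a shock.

A union bound gives $\mathbb P(\mathcal G)\ge1-2/T$. We work on $\mathcal G$ for the rest of this subsection.

Call $t>4G$ *quiet* if $(t-4G,t]$ contains no shock and no promising round. The other rounds are covered by at most $2H$ intervals of length $5G$. Call two players *comparable* if their sets of non-ancient clocks are nested. In that case one holds the other's own clock, and she keeps it forever.

**Lemma B.6.** *Let $t$ be quiet, and let $I\subseteq(t-3G,t]$ be steady with $|I|\ge L$.*

1. *If $j$ reaches $i$ in $I$, then $i$ is awake and holds all non-ancient clocks of $j$.*
2. *Any two players who are busy in $I$ are comparable.*
3. *If a dormant player $z$ is busy in $I$, then every other player is awake and holds $z$'s clock.*

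*Proof.* The first round of $I$ is not promising, which gives (1). For (2), at most $K-2$ players are still, so some arm has no still player. Whichever of the two that arm prefers reaches the other.

For (3), suppose that some arm has a still player, and let $i$ be the best one there. Since (P2) fails, $z$ reaches $i$. By (1), $i$ is awake and holds $z$'s clock, so she is busy, a contradiction. Thus everyone is busy. By (1), nobody reaches $z$, so $z$ reaches everyone. ∎

Let $k_0$ be the least integer with $2^{\theta k_0}\ge14GH$. Put
$$D=2^{k_0+1}=O(H^{\varphi}T^\beta).$$

**Lemma B.7.** *If two active players have both been awake for at least $D$ rounds, one holds the other's own clock.*

*Proof.* Let the players be $i$ and $q$, where $q$ woke no earlier than $i$.

Suppose that $q$ confirmed vigil $k_0$. At most $10GH$ rounds are not quiet, so the vigil contains $(t-3G,t]$ for some quiet $t$. Player $i$'s own clock starts a meeting in $(t-2G,t-G]$. Lemma B.3 and Lemma B.6(2), applied to the first $W$ rounds of this meeting, show that $i$ and $q$ are comparable.

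Otherwise $\gamma>0$, and each of the $k_0^2=\Theta(\Lambda^2)$ inspected parts contains a clear round. Since $\theta<1$, each part is longer than $5G$ and longer than vigil $k_0-2$, which is the only vigil of $q$ meeting the parts. Discard every part containing a round that is not quiet, or a round whose last $\Lambda^4$ rounds meet that vigil or an ancient meeting. This discards $4H+O(M)$ parts, which is $O(\Lambda)$ for fixed $N,K$.

Take a clear round in a remaining part, and let $s$ be $q$'s local time there. By Lemma B.3, its last $\lambda(s)^4$ rounds contain a steady interval of length at least $\lambda(s)^3\ge L$. In this interval every arm accepts $q$. If some arm had a still player, $q$ would reach the best one there. By Lemma B.6(1), that player would be awake and hold the clock that makes $q$ busy, a contradiction. So everyone is busy, and $i$ and $q$ are comparable. ∎

Call a round *settled* if it is quiet and every awake player has been awake for at least $D$ rounds. At most $10GH+ND$ rounds are not settled.

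**Lemma B.8.** *In a settled round $t$, the awake players, if any, all hold the own clock of one of them. Moreover, if $i,j$ are awake and $j\succ_a i$ for an arm $a$ that is not a dormant player's current arm, then $i$ holds all non-ancient clocks of $j$.*

*Proof.* By Lemma B.7, each pair of awake players shares an own clock. That clock starts a meeting in $(t-2G,t-G]$, so Lemmas B.3 and B.6(2) make the pair comparable. The sets of non-ancient clocks therefore form a chain. The own clock of a player with the smallest set is held by all.

This common clock also starts a meeting in $(t-2G,t-G]$. In a steady interval of length $L$ inside that meeting, only dormant players can be still. So $j$ reaches $i$, and Lemma B.6(1) applies. ∎

**Lemma B.9.** *Each player spends $O(T^\beta\Lambda^3)$ rounds in confirmed vigils.*

*Proof.* If $\gamma=0$, then $\theta=\beta$ and the lengths form a geometric series.

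Let $\gamma>0$, and consider a decision about a vigil with $2^k\ge T^{1-\gamma}\Lambda^3$. There are $\Theta(\Lambda^2)$ parts, each of length $\Omega(T^{1-\gamma}\Lambda)$. This exceeds $5G$ and $D$, because $1-\beta<\beta<1-\gamma$. So all but $O(H+N)$ parts consist of settled rounds.

In fact, every part contains a long settled interval. The unsettled rounds are covered by $2H+N$ intervals of length at most $\max\{5G,D\}$, which is $T^{1-\gamma-\Omega(1)}$. To obtain a sufficiently long one, restrict further to $2^k\ge T^{1-\gamma}\Lambda^4$. Each part then has length $\Omega(T^{1-\gamma}\Lambda^2)$. Since $H=O(\Lambda)$ for fixed $N,K$, each contains an interval of $\Omega(T^{1-\gamma}\Lambda)$ consecutive settled rounds.

Such an interval contains a meeting during which everyone is busy. If there is no dormant player, take a meeting of the common clock from Lemma B.8. Otherwise take a meeting attended by a dormant player. These start $O(T^{1-\gamma})$ rounds apart, and Lemmas B.3 and B.6(3) show that everyone attends. On $\mathcal G$, the last round of this meeting is clear for every player. So every part contains a clear round, and the vigil is not confirmed.

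The same argument applies whenever $2^k\ge C\,T^{1-\gamma}\Lambda^3$, for a sufficiently large $C=C(N,K,\gamma)$, since the settled interval then still contains such a meeting. The confirmed vigils thus have total length $O((C\,T^{1-\gamma}\Lambda^3)^\theta)$. As $\theta<1$ and $(1-\gamma)\theta=\beta$, this is $O(T^\beta\Lambda^3)$ for large $T$. ∎

### B.3. Structure Convergence Analysis

**Lemma B.10.** *Suppose that everyone is free in round $t$, and that the current spell of each awake player $i$ began in a round $\tau_i\le t-2K^2$. Assume that*

1. *round $t$ is not misled;*
2. *from the earliest $\tau_i$ through $t$ (in round $t$, if nobody is awake), there is no shock and all dormant players are free;*
3. *whenever an awake $i$ is rejected during $[\tau_i,t]$ in favour of an awake $j$, we have $\tau_j\le\tau_i$.*

*Then the outcome of round $t$ is the POSM $m^*$.*

*Proof.* Throughout the period in (2), dormant players are accepted by their best arms.

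*No awake $i$ is rejected by $m^*(i)$ during $[\tau_i,t]$.* Consider the earliest such rejection, by $a=m^*(i)$ in favour of $j$. If $j$ is awake, she is in her current spell by (3) and has not passed $m^*(j)$. Her spell is not misled, so she prefers $a$ to $m^*(j)$. The same holds if $j$ is dormant. Thus $(j,a)$ blocks $m^*$, a contradiction.

*Rejections stop.* Let $A_\tau$ be the set of awake players with $\tau_i\le\tau$. We show, by induction over the starting times $\tau$, that no member of $A_\tau$ is rejected from round $\tau+2K^2$ through $t$.

By induction, members who started before $\tau$ are rejected only while their pointers may still move. By the first step, a rejected player's pointer is not at the bottom. By (3), rejections within $A_\tau$ depend only on the proposals of $A_\tau$ and of the dormant players.

There are at most $K(K-1)$ pointer moves. So among the $K^2$ disjoint pairs of consecutive rounds starting at $\tau$, one has no move in $A_\tau$. A member rejected in one round of this pair would be rejected in both, and would move. Hence none is rejected, and nothing changes in $A_\tau$ afterwards.

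*The outcome is $m^*$.* Everyone is accepted in round $t$, so the proposals form a matching $m$. If $i$ prefers $a$ to $m(i)$, then by (1) she is awake and $a$ precedes $m(i)$ in her list. So $a$ rejected her during her spell. By (3), the winner can have left $a$ only after losing it to a better player, to whom the same applies. Hence $a$ prefers its partner in $m$ to $i$, and $m$ is stable. By the first step and (1), every player weakly prefers $m$ to $m^*$. Therefore $m=m^*$. ∎

### B.4. Combining the Auxiliary Results for Theorem 5.1

The complement of $\mathcal G$ contributes at most $2$ to the expected mismatch cost. On $\mathcal G$, discard the following rounds.

- The unsettled rounds. There are at most $10GH+ND$.
- Rounds during, or at most $G$ rounds after, a confirmed vigil or an ancient meeting. There are $O(NT^\beta\Lambda^3+(N\Lambda+M)G)$.
- Rounds during, or at most $2K^2$ rounds after, a meeting of any held clock. There are $O(MT^\beta(K\Lambda)^5)$.
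- The misled rounds, which Lemma B.1 bounds in expectation.

Since $G=O(T^\beta)$ and $ND=O(N(N^3K^5\Lambda)^\varphi T^\beta)$, the total is within the stated bound. It remains to check Lemma B.10 in every remaining round $t$.

Everyone is free, $t-G<\tau_i\le t-2K^2$ for every awake $i$, and (1) holds. Suppose that a dormant player was busy in a round of $[t-G,t]$. Her meeting lies in $(t-3G,t]$, so by Lemmas B.3 and B.6(3) every awake player was busy in that round too. Since $t$ is quiet, this gives (2).

For (3), suppose that $a$ rejects $i$ in favour of an awake $j$. Then $a$ is not a dormant player's current arm, since she would have been rejected too. By Lemma B.8, $i$ holds all non-ancient clocks of $j$. Round $\tau_j-1$ belongs to a meeting of one of these clocks, so it is busy for $i$ as well. Hence $\tau_j\le\tau_i$. ∎

## C. Proof of Proposition 5.2

Keep the rules for dormant players with $\gamma=0$, and the rules for free spells. Let an awake player be busy only in her first awake round and in global rounds that are perfect squares. In these rounds she repeats her last proposal. There are no sessions, stored clocks or other vigils.

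There are now $O(NK\log T)$ shocks, and awake players' free spells have length $O(\sqrt T)$. The proof of Lemma B.1 gives the stated solo regret and $O(NK\sqrt T\log T/\Delta^2)$ misled rounds in expectation.

Discard those rounds, together with the rounds at most $3\sqrt T$ after a shock or at most $2K^2$ after a square. In every remaining round, all awake players began their spells together, so Lemma B.10 applies. ∎
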